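# Exact Extremum Seeking with Finitely Many Maps and Unknown Optimal Value

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the oscillations of a discrete-time extremum seeking algorithm can vanish if it has only finitely many maps from outputs to steps and does not know the optimal value. For scalar, coercive, unimodal $C^2$ objectives with a nondegenerate minimum and exact measurements, we construct four discontinuous maps that are applied cyclically. For almost every optimal value they converge semi-globally to the exact minimizer, with error at most $\exp(-\sqrt k/\ln^3k)$ for large $k$. Two lower bounds hold in every dimension. For almost every optimal value, any deterministic switching among finitely many maps that converges on a standard class of strongly convex $C^2$ objectives has error at least $\exp(-\sqrt k\ln k)$ on one of them, for all large $k$. Under periodic switching, the optimal values that admit convergence on this class form a nowhere dense set.

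**Keywords:** Extremum Seeking, Discrete-Time Systems, Non-Commutative Maps, Lower Bounds

## 1. INTRODUCTION

Extremum seeking (ES) minimizes an unknown objective from the outputs measured along a single trajectory. Feiling et al. (2019) showed that cycling through four non-commutative maps achieves this up to a steady state oscillation. They proposed two ways to remove the oscillation: generating functions that vanish at a known optimal value, and an adaptive step size.

The same two remedies appear elsewhere. A known optimal value is used by Grushkovskaya et al. (2018). Adaptive dithers are studied by Suttner (2019) and Bhattacharjee and Subbarao (2021). Decreasing step sizes give asymptotic convergence for non-commutative maps in Feiling et al. (2022) and Abdelfattah et al. (2027). Exponentially decaying dithers give exponential convergence in Yilmaz et al. (2024) and, in discrete time, in Jbara et al. (2026). Thus these methods either know the optimal value or draw on infinitely many amplitudes, selected by time or by an internal state.

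This paper determines what can be achieved with neither resource. Its first contribution is a four-periodic algorithm without memory that converges exactly for almost every optimal value, for scalar objectives with a nondegenerate minimum. Its second contribution is a pair of lower bounds. They show that the root-exponential rate of this algorithm is optimal up to logarithmic factors in the exponent, and that "almost every" cannot be replaced by "every". We are not aware of earlier results of either kind. The construction needs exact measurements and is meant to mark a limit of the algorithm class, not to serve as a practical design.

Several classical ideas are used: switching on periodic output levels, as in sliding mode ES (Drakunov and Özgüner (1992)); the Whitney decomposition and the Marcinkiewicz integral (Stein (1970)); Newton's iteration for the logarithm; and adversarial choice of the objective (Nemirovsky and Yudin (1983)).

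**Notation.** The fractional part of $t$ is $\{t\}$. An interval $Q$ has length $|Q|$, and $3Q$ is the concentric interval of triple length. Dyadic intervals have the form $[a2^{-b},(a+1)2^{-b})$ with $a,b\in\mathbb Z$. "Almost every" refers to Lebesgue measure.

## 2. PROBLEM STATEMENT

We seek the minimizer $x^*$ of an unknown function $J$ with optimal value $J^*=J(x^*)$. The algorithms have the form

$$x_{k+1}=x_k+F_{\ell_k}(J(x_k)),\qquad \ell_k\in\{0,\dots,m-1\},\tag{1}$$

with fixed maps $F_\ell:\mathbb R\to\mathbb R^n$. We distinguish two kinds of switching:

**(S1)** $\ell_k=k\bmod m$.

**(S2)** $\ell_k$ is any deterministic function of $k$, $x_0$ and $J(x_0),\dots,J(x_k)$.

The single-point algorithm of Feiling et al. (2019) is of type (S1) with $m=4$. Type (S2) contains (S1) and allows unlimited memory for selecting the map. It does not contain the two-point or adaptive algorithms of that paper.

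The construction uses the hypothesis of Feiling et al. (2019), with nondegeneracy added.

**Assumption 1.** $J\in C^2(\mathbb R,\mathbb R)$ is radially unbounded, $J'(x)(x-x^*)>0$ for $x\ne x^*$, and $J''(x^*)>0$.

For the lower bounds, fix $n\ge1$, $x_0\in\mathbb R^n$, $\delta_1>0$ and $0<\mu<L$, and put

$$\mathcal J_c=\{J\in C^2(\mathbb R^n,\mathbb R):\ \mu I\preceq\nabla^2J\preceq LI,\ J^*=c,\ |x^*-x_0|\le\delta_1\}.$$

An algorithm is called *exact at $c$* if $x_k\to x^*$ for every $J\in\mathcal J_c$.

## 3. MAIN RESULTS

### 3.1 Four-Periodic Algorithm

The idea is to keep the output inside a sparse open set $G$. There the algorithm measures the slope with very small steps and then jumps to a lower part of $G$. The finer parts of $G$ carry smaller jumps.

For integers $i\ge10$ let

$$\lambda_i=4^{-i},\qquad \eta_i=\lambda_i^{12},\qquad \Delta_i=\frac{\lambda_i}{i\ln^3i},\qquad W_i=\frac{\lambda_i}{i^2\ln^5i}.$$

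Given $h>0$, let $j_0$ be the least integer $\ge10$ with $4^{-j_0}\le h$, and define

$$G_i=\{z:\operatorname{dist}(z,\Delta_i\mathbb Z)<W_i\},\qquad G=\bigcup_{i\ge j_0}G_i .$$

**Cells.** A dyadic interval $Q$ is *$i$-admissible* if $i\ge j_0$, $|Q|\le\eta_i$ and $3Q\subset G_i$. A *cell* is a dyadic interval that is maximal among those admissible for some $i$. The least such $i$ is its *generation*.

The cells partition $G$. The two dyadic intervals of length $|Q|/2$ adjacent to a cell $Q$ are admissible. Hence $Q$ has a neighboring cell of length at least $|Q|/2$ on each side.

Fix a cell $Q$ of generation $i$. We use the coordinate $y=(z-\inf Q)/|Q|\in[0,1)$ and write

$$\lambda=\lambda_i,\qquad \rho=\lambda^9,\qquad N=\lceil\log_2i\rceil+8.$$

**Sensors.** A sensor with center $\bar y$, size $\tau$ and orientation $\omega=\pm1$ has a *trigger* and a *display*,

$$T=\{|y-\bar y|\le\tau\},\qquad D=\{2\tau\le\omega(y-\bar y)\le2\tau\lambda^{-3}\}.$$

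Its *territory* is $\{|y-\bar y|\le\tau\lambda^{-6}\}$. Its *test step* is $\tau\lambda^{-2}$ on $T$, $3\tau\lambda^{-4}$ on $D$, and zero elsewhere. Its *reading* at $y\in D$ is $\hat s=\lambda^2(y-\bar y)/\tau$.

The cell has two *coarse* sensors of size $\lambda^7$. One is centered at $1/3$ with $\omega=-1$, the other at $2/3$ with $\omega=1$.

**Runs.** Let

$$\Sigma=\{\pm e^{r/4}:r\in\mathbb Z,\ \lambda/2\le e^{r/4}\le4\sqrt\lambda\},\qquad \beta=40(N+3)\rho\sqrt\lambda .$$

A *block* is an interval $[b\beta,(b+1)\beta)\subset[0,1)$ with $b\in\mathbb Z$. In the interior of each block we place pairwise disjoint *runs*, one for each $\sigma\in\Sigma$. The run for $\sigma$ is an interval parametrized by

$$y=y_\sigma+\rho\sigma t,\qquad 0\le t\le N+3.$$

The runs fit because $\sum_{\sigma\in\Sigma}|\sigma|<37\sqrt\lambda$. Each run carries a *fine* sensor centered at $t=N+2$, with size $\lambda^7\rho|\sigma|$ and orientation $\operatorname{sgn}\sigma$.

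The *creep step* is

$$\phi(y)=\begin{cases}\rho e^{-\{t\}}&\text{in a run, for }0\le t<N,\\ \rho(N+2-t)e^{-\{t\}}&\text{in a run, for }N\le t<N+1,\\ \rho&\text{elsewhere.}\end{cases}\tag{2}$$

Note that $\rho/e\le\phi\le2\rho$.

**Jumps.** Suppose the output $z$ lies in a display and has reading $\hat s$. The *index* $j$ is the least integer $\ge j_0$ with $2^{-j}\le|\hat s|$. The *target* $p$ is the largest point of $\Delta_j\mathbb Z$ with $p\le z-\Delta_j$. The *jump* is

$$a=-\frac{z-p}{\hat s},\qquad\text{so that}\qquad |a|\le2^{j+1}\Delta_j.\tag{3}$$

**The maps.** On the cell $Q$ we define:

- $F_0$ is $|Q|$ times the test step of the coarse sensors.
- $F_1$ is the jump on coarse displays, and zero elsewhere.
- $F_2$ is $|Q|$ times the test step of the fine sensors.
- $F_3$ is the jump on fine displays, and $|Q|\phi$ elsewhere.

Outside $G$ we put $F_0=F_1=F_2=0$ and $F_3=\eta_{j_0}$. These maps depend only on $h$ and are bounded by $2^{-j_0}\le\sqrt h$.

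The coarse sensors guarantee progress for a wide range of slopes. The runs and fine sensors make progress fast when the slope is near $2^{-i}$.

### 3.2 Exact Convergence

We call a cell $Q$ of generation $i$ *regular* for $J$ if

$$\lambda_i\le|J'|\le\lambda_i^{-1}\quad\text{and}\quad|J''|\le\lambda_i^{-1}\qquad\text{on }J^{-1}(3Q).$$

A *visit* to $Q$ starts at an even time with $J(x_k)\in Q$. It ends with the first step that is a jump or takes the output out of $Q$.

**Lemma 1.** Consider a visit to a regular cell of generation $i$, and let $s$ be the value of $J'$ at its start.

(a) If the visit ends with a jump from $x$, the reading satisfies $|\hat s-J'(x)|\le2\lambda_i|J'(x)|$.

(b) The visit is finite. If it does not end with a jump, a visit to a neighboring cell follows, and $J'$ has changed by a relative amount of at most $\lambda_i^8$. If that neighbor is regular, the second visit ends with a jump.

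(c) If $|s|\le4\cdot2^{-i}$, the visit takes at most $C\,2^{-i}(\ln i)/|s|$ steps, where $C$ is an absolute constant.

The proof is given in Appendix A. The lemma leads to the first main result.

**Theorem 1.** There is a set $\mathcal Z\subset\mathbb R$, whose complement has measure zero, with the following property. Let $J$ satisfy Assumption 1 with $J^*\in\mathcal Z$, and let $\delta_1>0$. Then there is $h^*>0$ such that, for all $h\in(0,h^*)$ and all $x_0$ with $|x_0-x^*|\le\delta_1$, algorithm (1) with (S1) and the four maps above satisfies

$$|x_k-x^*|\le\exp\!\big(-\sqrt k/\ln^3k\big)\qquad\text{for all sufficiently large }k.\tag{4}$$

For $J\in\mathcal J_c$ with $n=1$, the threshold $h^*$ depends only on $c,\mu,L,\delta_1$.

The proof is given in Appendix B.

**Remark 1.** The proof shows that for $n=1$, fixed $\mu,L,\delta_1$ and small $h$, the algorithm is exact at all $c$ outside a set of measure $O(1/\ln j_0)$ in each unit interval. Adding one random constant, uniform on $[0,1]$, to all measurements therefore gives (4) for any given $J\in\mathcal J_c$ with probability tending to one as $h\to0$.

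**Remark 2.** The time from which (4) holds may depend on $J$, $h$ and $x_0$. Lyapunov stability is not claimed. Unlike the maps of Feiling et al. (2019), ours do not approximate a gradient step over each period.

### 3.3 Lower Bounds

The following results hold in every dimension and assume no regularity of the maps.

**Theorem 2.** For any maps $F_0,\dots,F_{m-1}$ there is a null set $\mathcal N\subset\mathbb R$ with the following property. If algorithm (1) with (S2) is exact at some $c\notin\mathcal N$, then there is $J\in\mathcal J_c$ for which

$$|x_k-x^*|\ge\exp\!\big(-\sqrt k\,\ln k\big)\qquad\text{for all sufficiently large }k.\tag{5}$$

This $J$ can be chosen of class $C^\infty$ and exactly quadratic near its minimizer.

The proof is given in Appendix C. Informally, a step of length $\epsilon r$ at distance $r$ from $x^*$ has an output that is uncertain by about $\epsilon^2r^2$. The whole interval of possible outputs must produce small steps. Near a typical optimal value, the relative lengths $\epsilon^2$ of such intervals are summable up to logarithms. This limits the progress $\sum\epsilon$ in $k$ steps to about $\sqrt k$.

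**Theorem 3.** The set of values at which algorithm (1) with (S1) is exact is nowhere dense.

The proof is given in Appendix D.

**Remark 3.** Consider any family of periodic algorithms indexed by $h$. Applying Theorem 3 to $h=1,1/2,1/3,\dots$ shows that the values $c$ at which the family is exact for all small $h$ form a meager set. So the exceptional null set in Theorem 1 cannot be removed: it must contain a countable intersection of open dense sets.

**Remark 4.** Discontinuity is necessary in Theorem 1. If continuous maps are exact at $c$ under (S1), they all vanish at $c$. The algorithm then never moves when $J(x_0)=c>J^*$. Hence the values at which it is exact are more than $\mu\delta_1^2/2$ apart.

## 4. EXAMPLE

We illustrate the creep step (2) for a constant slope $s=\sigma e^{\theta}$. In the run for $\sigma$, each period performs

$$t\mapsto t+e^{\theta-\{t\}}.$$

On the fractional part this is Newton's iteration for $\theta=\ln(s/\sigma)$, while the integer part counts the iterations. For $\theta=0.4$ and the initial value $t=0$, the next values are approximately $1.491825$, $2.404090$ and $3.400008$. The output thus comes to display the slope with quadratic convergence, although nothing is stored. This is why a measurement in generation $i$ needs only $O(\ln i)$ steps when the slope is near $2^{-i}$.

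## 5. CONCLUSION

For scalar objectives with a nondegenerate minimum and exact measurements, four fixed maps remove the steady state oscillation for almost every unknown optimal value. On the strongly convex classes $\mathcal J_c$, the best rate attainable with finitely many maps on a set of optimal values of positive measure is $\exp(-k^{1/2+o(1)})$. Exponential convergence on such a set therefore requires more, for example an adaptive step size. The lower bounds hold in every dimension, while a matching construction for $n\ge2$ remains open.

## REFERENCES

Abdelfattah, H., Grushkovskaya, V., and Eisa, S.A. (2027). A non-commutative map approach to zeroth-order optimization with exponential convergence for higher-order nonquadratic objectives. arXiv:2612.44027.

Bhattacharjee, D. and Subbarao, K. (2021). Extremum seeking control with attenuated steady-state oscillations. *Automatica*, 125. arXiv:2011.02518.

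Drakunov, S. and Özgüner, Ü. (1992). Optimization of nonlinear system output via sliding mode approach. In *IEEE International Workshop on Variable Structure and Lyapunov Control of Uncertain Dynamical Systems*.

Feiling, J., Belabbas, M.A., and Ebenbauer, C. (2022). Gradient approximation and multivariable derivative-free optimization based on noncommutative maps. *IEEE Transactions on Automatic Control*, 67(12). arXiv:2006.00801.

Feiling, J., Labar, C., Grushkovskaya, V., Garone, E., Kinnaert, M., and Ebenbauer, C. (2019). Extremum seeking algorithms based on non-commutative maps. *IFAC-PapersOnLine*, 52(16).

Grushkovskaya, V., Zuyev, A., and Ebenbauer, C. (2018). On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties. *Automatica*, 94, 151–160.

Jbara, A., Fridman, E., and Yang, X. (2026). Extremum seeking of static maps in the presence of unknown large time-varying delays. arXiv:2604.04754.

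Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Suttner, R. (2019). Extremum seeking control with an adaptive dither signal. *Automatica*, 101, 214–222.

Yilmaz, C.T., Diagne, M., and Krstić, M. (2024). Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.

## Appendix A. PROOF OF LEMMA 1

Let $X$ be the component of $J^{-1}(3Q)$ in which the visit starts. Every step other than a jump is nonnegative and at most $3\lambda^3|Q|$. By regularity, such a step stays in $X$.

The interval $X$ has length at most $3|Q|/\lambda$. So $J'$ varies on $X$ by at most $3\lambda^{10}$, which is a relative amount of at most $\lambda^8$. By the mean value theorem, a step $|Q|u$ other than a jump acts as

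$$y\mapsto y+s_ku,\qquad s_k=s(1+\xi_k),\qquad|\xi_k|\le\lambda^8,\qquad\lambda\le|s_k|\le\lambda^{-1}.\tag{A.1}$$

In particular, $y$ is monotone during the visit.

*Part (a).* A test step from $T$ moves $y$ by an amount between $\tau\lambda^{-1}$ and $\tau\lambda^{-3}$. It therefore leaves $T$, and it lands in $D$ exactly when $\omega s>0$. In that case $|\hat s-s_k|\le\lambda^2$.

A test step from $D$ moves $y$ by an amount between $3\tau\lambda^{-3}$ and $3\tau\lambda^{-5}$, so it leaves $D$. Both kinds of step end in the territory of their sensor.

The coarse territories are disjoint, as are the fine ones, and all lie in the cell. Each jump directly follows the test step, possibly zero, of the same kind of sensor. That step must therefore have started in the trigger of the sensor that produces the jump. Together with (A.1), this proves (a).

*Part (b).* Each period without a jump contains a creep step, which advances $y$ by at least $\rho|s|/3$. So the visit is finite.

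Test steps do not leave $Q$. An exit without a jump is thus a creep step. It ends at an even time, at most $2\lambda^8|Q|$ beyond $Q$, and hence in the nearest quarter of the neighboring cell.

Consider that second visit, in the coordinate and with the parameters of the new cell. Suppose $J'>0$, so that it starts with $y\le1/4$. The other sign is symmetric.

Test steps of the coarse sensor at $1/3$ end at or below $1/3+\lambda$. The fine test step and the creep step of one period together move $y$ by at most $3\rho/\lambda<\lambda^7$. Unless a jump occurs earlier, $y$ therefore lies in the trigger at $2/3$ at some time divisible by four. The test step then lands in the display, and a jump follows.

*Part (c).* By monotonicity, each of the two coarse triggers and two coarse displays causes at most one nonzero test step. Removing these steps and the final step splits the visit into at most five stretches.

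We claim that no stretch advances $y$ by $2\beta$. Since each period advances $y$ by at least $\rho|s|/3$, a stretch then has $O(1+N\sqrt\lambda/|s|)$ steps. This proves (c), because $\sqrt\lambda/|s|\ge1/4$.

Choose $\sigma\in\Sigma$ with $\theta=\ln(s/\sigma)\in[1/4,1/2]$. A stretch that advances by $2\beta$ crosses a whole block, and hence a run for $\sigma$ in the direction of increasing $t$. Each of its steps changes $t$ by less than $4$, so it enters the run with $0\le t<4$.

While $t<N$, only the creep steps are nonzero. With $v=\{t\}-\theta\in[-1/2,3/4]$, each of them gives

$$t^+=\lfloor t\rfloor+1+\theta+v^+,\qquad v^+=v+(1+\xi_k)e^{-v}-1.$$

On $[-1/2,3/4]$ we have $0\le v+e^{-v}-1\le\min(v^2,0.23)$. Consequently

$$|v^+|\le\tfrac14,\qquad|v^+|\le v^2+2\lambda^8.$$

Thus $\lfloor t\rfloor$ increases by exactly one, and $v^+$ is the new value of $v$. After the first creep step and $r$ further ones, induction gives

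$$2|v|\le\max(2^{-2^r},8\lambda^8).$$

When $\lfloor t\rfloor=N$, we have $r\ge N-4$ and hence $2^r\ge16i$. So $|v|\le4\lambda^8$, and the next creep step gives

$$|t^+-(N+2)|=(N+2-t)\,\big|(1+\xi_k)e^{-v}-1\big|\le12\lambda^8\le\lambda^7.$$

The output now lies in the fine trigger. The next fine test step lands in the display, and a jump occurs before the run has been crossed. This contradiction proves the claim. ∎

## Appendix B. PROOF OF THEOREM 1

**Step 1: the set $\mathcal Z$.** For a positive integer $\kappa$ put $d_j=9\kappa4^{-j}$ and

$$S_j(c)=\sum_i2^{j-i}\Big(1+\frac{W_i}{\Delta_j}\Big)\,\#\{q\in\Delta_i\mathbb Z:|q-c|\le2d_j\}.$$

The sum runs over $i\ge10$ with $j/2\le i\le j$ and $W_i\le d_j$. Let $\mathcal Z$ consist of all $c$ such that

$$\operatorname{dist}(c,\Delta_i\mathbb Z)\ge2W_i\ \text{ for all large }i,\qquad\sum_j\frac{S_j(c)}{j^2\ln^5j}<\infty\ \text{ for every }\kappa.\tag{B.1}$$

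In a unit interval, the first inequality fails on a set of measure at most $8W_i/\Delta_i=8/(i\ln^2i)$. These bounds are summable, so the first condition holds almost everywhere by the Borel–Cantelli lemma.

For the second condition, integration over a unit interval gives

$$\int S_j\,dc\le\frac{8d_j}{\Delta_j}\sum_i2^{j-i}\Big(\frac{\Delta_j}{\Delta_i}+\frac{W_i}{\Delta_i}\Big).$$

Here $d_j/\Delta_j=9\kappa j\ln^3j$, $\Delta_j/\Delta_i\le4^{i-j}$, and $W_i/\Delta_i=O(1/(j\ln^2j))$. The restriction $W_i\le d_j$ implies $\sum_i2^{j-i}=O(j\ln^{5/2}j)$. Hence the integral is $O(j\ln^{7/2}j)$. The series in (B.1) is therefore integrable, and so finite almost everywhere.

**Step 2: the choice of $h^*$.** Let $c=J^*\in\mathcal Z$ and $\bar z=\max_{|x-x^*|\le\delta_1}J(x)$. By Assumption 1 there is an integer $\kappa$ such that, within distance one of $\{J\le\bar z+2\}$,

$$|J'|,|J''|\le\kappa,\qquad\frac{J-c}{\kappa}\le(J')^2\le\kappa(J-c),\qquad(x-x^*)^2\le\kappa(J-c).$$

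On $\mathcal J_c$, this $\kappa$ depends only on $\mu,L,\delta_1$. Choose $h^*$ so small that, for all $i\ge j_0$,

$$\operatorname{dist}(c,\Delta_i\mathbb Z)\ge2W_i,\qquad W_i\ge9\kappa8^{-i},\qquad16\cdot2^{-i}\Delta_i+\frac{2\kappa W_i}{\ln i}\le\frac{W_i}4.\tag{B.2}$$

The first inequality gives

$$|z-c|\ge W_i\qquad\text{for }z\in G_i.\tag{B.3}$$

The second gives $\kappa\le\lambda_i^{-1}$ and $W_i/\kappa\ge\lambda_i^2$. So every cell that meets $[c,\bar z+1]$ is regular.

**Step 3: the first jump.** While the output is outside $G$, the state increases by $\eta_{j_0}$ per period. Each such step changes $J$ by less than $W_{j_0}$, so the output cannot pass a point of $\Delta_{j_0}\mathbb Z$.

Since $J$ is radially unbounded, the output enters $G$. It does so at an even time and below $\bar z+\Delta_{j_0}$. By Lemma 1(b), a jump then occurs from a level at most $\bar z+1$.

**Step 4: from one jump to the next.** Consider a jump from $x$, at level $z=J(x)\le\bar z+1$, that ends a visit to a cell of generation $g$. Let it have reading $\hat s$, index $j$ and target $p$.

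By Lemma 1(a), $|\hat s|\ge\lambda_g/2$. Hence $j\le2g+1$, and

$$|1-J'(x)/\hat s|\le4\lambda_g\le8\cdot2^{-j}.$$

Taylor's theorem, (3) and (B.2) now yield

$$|J(x+a)-p|\le16\cdot2^{-j}\Delta_j+2\kappa4^j\Delta_j^2\le W_j/4,\tag{B.4}$$

where we used $4^j\Delta_j^2=W_j/\ln j$. Since $J\ge c$ and $|p-c|\ge2W_j$, it follows that

$$I:=[p-W_j/2,\;p+W_j/2]\subset(c,\;z-\Delta_j/2].$$

If $j>j_0$, then $|\hat s|<2^{1-j}$. Therefore $|J'(x)|\le3\cdot2^{-j}$, and

$$z-c\le d_j.\tag{B.5}$$

Let a cell $Q$ of generation $i$ meet $I$. Every point of $I$ lies in a $j$-admissible interval of length $\eta_j$. By maximality, $\eta_j\le|Q|\le\eta_i$, so $i\le j$.

If $j=j_0$, then $i=j$. If $j>j_0$, then (B.3) and (B.5) give $W_i\le d_j$, and (B.2) gives $i\ge2j/3$. In both cases

$$|Q|\le2^{-16j}\le W_j/8.$$

By (B.4), the cell in which the jump lands and both of its neighbors are thus contained in $I$. The landing time is even. By Lemma 1(b), the next jump occurs after at most two visits, and the output stays in $I$ until then.

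By induction there are infinitely many jumps. After a jump of index $j$ from level $z$, the output never again exceeds $z-\Delta_j/2$. So each index occurs only finitely often. Moreover, by (B.5), after a jump of index $j>j_0$ we have

$$|x_k-x^*|\le3\kappa2^{-j}\qquad\text{at all later times.}\tag{B.6}$$

**Step 5: the rate.** Before a jump of index $j>j_0$ we have $\frac78\,2^{-j}\le|J'|\le3\cdot2^{-j}$. By (3) and (B.2), the jump changes $J'$ by at most $2^{-j}/4$. Hence

$$2^{-j-1}\le|J'|\le4\cdot2^{-j}$$

at the start of each of the at most two visits that follow. By Lemma 1(c), such a visit takes $O(2^{j-i}\ln j)$ steps if its cell has generation $i$.

For such a visit there is $q\in\Delta_i\mathbb Z$ with $|q-p|\le2W_i$ and $|q-c|\le2d_j$. Different jumps of index $j$ have different targets, because all later levels are at most $p+W_j/2$. Each $q$ therefore accounts for at most $1+4W_i/\Delta_j$ jumps of index $j$.

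Consequently, the visits that follow jumps of index $j$ take $O(S_j(c)\ln j)$ steps in total. By (B.1) and Kronecker's lemma,

$$\sum_{j\le M}S_j(c)=o(M^2\ln^5M).$$

The initial phase and the jumps of index $j_0$ take finitely many steps. So a jump of index greater than $M$ occurs within $o(M^2\ln^6M)$ steps.

For $M=\lceil2\sqrt k/\ln^3k\rceil$ this number is $o(k)$. Then (B.6) gives $|x_k-x^*|\le3\kappa2^{-M}$ for large $k$, which implies (4) since $2\ln2>1$. ∎

## Appendix C. PROOF OF THEOREM 2

We begin with a variant of Marcinkiewicz's theorem (Stein (1970), Chapter I). Let $\psi(u)=u/\ln^2(e+1/u)$ for $u>0$.

**Lemma 2.** Let $E\subset\mathbb R$ be closed. Almost every $c\in E$ is a limit of points of $E$ from the right and has the following property. All families of disjoint intervals $(a_l,b_l)\subset(c,c+1)\setminus E$ satisfy

$$\sum_l\psi\Big(\frac{b_l-a_l}{a_l-c}\Big)<\infty.$$

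*Proof.* It suffices to treat $c\in(-M,M-1)$. Let $(a,b)$ range over the components of $(-M,M)\setminus E$, whose total length is finite. Discarding their countably many endpoints gives the first assertion.

By the Borel–Cantelli lemma, almost every $c$ lies in only finitely many of the intervals $(2a-b,a)$. Moreover,

$$\int_{-\infty}^{2a-b}\psi\Big(\frac{b-a}{a-c}\Big)dc=(b-a)\int_0^1\frac{\psi(u)}{u^2}\,du,$$

and the last integral is finite. Hence $\sum_{a>c}\psi((b-a)/(a-c))<\infty$ for almost every $c$.

Since $\psi(u)/u$ increases, $\psi$ is increasing and superadditive. The intervals $(a_l,b_l)$ inside one component thus contribute at most the term of that component. ∎

**The null set.** For positive integers $\nu$ define

$$B_\nu=\{z:\text{for each }\ell,\ F_\ell(z)=0\text{ or }|F_\ell(z)|\ge1/\nu\}.$$

There are finitely many maps, so these sets cover $\mathbb R$. Let $\mathcal N$ be the union of the exceptional sets of Lemma 2 for the closures of the $B_\nu$. Fix $c\notin\mathcal N$, and let $B=B_\nu$ contain $c$.

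The steps of a convergent trajectory are eventually shorter than $1/\nu$. If its output lies in $B$ after that time, it never moves again. Therefore:

(∗) If $x_k\to x^*$ and $J^*=c$, then $J(x_k)\in B\setminus\{c\}$ for only finitely many $k$.

**Tame objectives.** Let $\|\cdot\|$ be the sum of the supremum norms of a function, its gradient and its Hessian. Put

$$J_0(x)=c+\tfrac{\mu+L}{4}|x-\bar x|^2,\qquad0<|\bar x-x_0|<\delta_1.$$

Choose $\gamma_0>0$ such that every $C^2$ function with infimum $c$ and $\|J-J_0\|\le\gamma_0$ belongs to $\mathcal J_c$. Call $J$ *tame* if it is $C^\infty$, has minimum $c$, is quadratic near its minimizer, and satisfies $\|J-J_0\|<\gamma_0$.

Suppose, for a contradiction, that the algorithm is exact at $c$ and that (5) fails for every tame $J$.

**Claim.** Let $J$ be tame, let $x_0,\dots,x_K\ne x^*$, and let $\gamma>0$. Then there are $K'>K$ and a tame $\tilde J$ with $\|\tilde J-J\|\le\gamma$ such that

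$$\tilde J(x_k)=J(x_k)>c\ \text{ for }k<K',\qquad\tilde J(x_{K'})\in B\setminus\{c\}.$$

We may assume $\gamma<\gamma_0-\|J-J_0\|$.

*Case 1: the trajectory hits $x^*$.* Let $K'$ be the first such time. Take a smooth cutoff $\chi$ that equals one near $x^*$ and whose compact support excludes the earlier iterates. For a unit vector $e_1$ set

$$\tilde J(x)=J(x+\epsilon\chi(x)e_1).$$

For all small $\epsilon>0$ this function is tame and within $\gamma$ of $J$. The values $\tilde J(x_{K'})=J(x^*+\epsilon e_1)$ fill an interval with left endpoint $c$. By Lemma 2, one of them lies in $B$.

*Case 2: the trajectory never hits $x^*$.* The numbers $r_k=\sqrt{J(x_k)-c}$ are positive and tend to zero. Let $0=k_0<k_1<\dots$ be the times at which $r_k$ attains a new strict minimum. For $l\ge1$ put

$$R_l=r_{k_l},\qquad\epsilon_l=\min(1,\;R_{l-1}/R_l-1),\qquad t_l=\epsilon_lR_l/\sqrt L,$$

with $R_0=r_0$.

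Since $|\nabla J|^2\le2L(J-c)$, the function $\sqrt{J-c}$ has Lipschitz constant $\sqrt{L/2}$. The closed ball of radius $t_l$ about $x_{k_l}$ therefore contains neither $x^*$ nor an earlier iterate.

Consider large $l$, so that $t_l\le1$ and $k_l>K$. A fixed nonnegative smooth bump, rescaled to this ball and to height $w$, has norm $O(w/t_l^2)$. Hence there is $\vartheta\in(0,1]$, independent of $l$, such that adding a bump of norm at most $\gamma$ can move $J(x_{k_l})$ to any point of

$$I_l=\big(c+R_l^2,\;c+R_l^2(1+\vartheta\epsilon_l^2)\big).$$

If one of these intervals meets $B$, the claim follows with $K'=k_l$.

Otherwise, for all large $l$, the open intervals $I_l$ miss the closure of $B$. They are disjoint because $1+\vartheta\epsilon_l^2\le(1+\epsilon_l)^2$. Lemma 2 then gives $\sum_l\psi(\vartheta\epsilon_l^2)<\infty$, and in particular $\epsilon_l\to0$.

Separating the terms with $\epsilon_l<1/l$ from the others, we obtain

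$$\sum_l\frac{\epsilon_l^2}{\ln^2(l+1)}<\infty.$$

The Cauchy–Schwarz inequality, applied to the tails of this series, gives $\sum_{l\le k}\epsilon_l=o(\sqrt k\ln k)$.

For large $l$ we have $\ln(R_{l-1}/R_l)\le\epsilon_l$. Also $r_k\ge R_k$, because $k_l\ge l$. Thus

$$|x_k-x^*|\ge R_k/\sqrt L\ge\exp\!\big(-o(\sqrt k\ln k)\big).$$

So (5) holds for the tame function $J$, contrary to our supposition. This proves the claim.

**Conclusion.** Apply the claim repeatedly, starting from $J_0$ and $K=0$, with summable values of $\gamma$. Each application preserves the outputs up to the previous time $K$, and hence preserves the trajectory up to that time.

The resulting functions converge in $\|\cdot\|$ to some $J\in\mathcal J_c$. Its trajectory has output in $B\setminus\{c\}$ infinitely often. By (∗) it does not converge to $x^*$, which contradicts exactness at $c$. ∎

## Appendix D. PROOF OF THEOREM 3

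Let $A_k(z)$ be the first nonzero term of $F_{k\bmod m}(z),F_{(k+1)\bmod m}(z),\dots$, or zero if there is none. Along a trajectory, $A_k(J(x_k))$ is the next nonzero step, if one exists. It therefore tends to zero on every convergent trajectory.

Suppose the values at which the algorithm is exact are dense in an open interval $O$. The outputs of convergent trajectories approach these values at every phase. Hence, for all $k$ and $\epsilon>0$,

$$\{z:|A_k(z)|<\epsilon\}\ \text{ is dense in }O.\tag{D.1}$$

Fix $c\in O$ at which the algorithm is exact, and take $J_0$ and $\gamma_0$ as in Appendix C. Let $U$ be the closed ball about $x_0$ of radius $|x_0-\bar x|/2$. Choose $|x_0-\bar x|$ and $\gamma_0$ so small that every function within $\gamma_0$ of $J_0$ maps $U$ into $O$.

We modify the objective along the trajectory. Suppose $x_k$ is an interior point of $U$ that has not been visited before, as is the case for $k=0$. Add a nonnegative smooth bump at $x_k$, of norm at most $2^{-k-1}\gamma_0$, whose support lies in $U$ and excludes the earlier iterates.

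By (D.1), its height can be chosen so that $|A_k(J(x_k))|$ is smaller than the distance from $x_k$ to the earlier iterates and to the boundary of $U$. The trajectory then either rests forever or next moves to a new interior point of $U$, where we repeat the modification.

The limiting objective belongs to $\mathcal J_c$ and has minimizer $\bar x\notin U$. Its trajectory never leaves $U$, which contradicts exactness at $c$. ∎
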